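# Computing FO-Rewritings in ELH: a Polynomial Reduction from Unions of Conjunctive Queries to Atomic Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ontology-mediated query (OMQ) can be handed to an SQL engine once it has been rewritten into first-order logic (FO). For EL ontologies, Hansen and Lutz reduced the computation of such rewritings from conjunctive queries to atomic ones. Their reduction is polynomial for tree-quantified queries; for rooted queries it is exponential and tied to a particular algorithm. We give a polynomial time black box reduction that covers all unions of conjunctive queries and admits role hierarchies. Arbitrary FO-rewritings translate in both directions in polynomial time, growing only by a factor polynomial in the OMQ. We also show that FO-rewritability of these OMQs is PSpace-complete when the ABox signature is full. The reduction has not been implemented.

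## 1 Introduction

Query rewriting compiles an ontology and a query into a single query that a relational database can evaluate. In the description logic EL, a rewriting into FO need not exist. A complete procedure must therefore decide existence and, if possible, construct a rewriting.

We write $(\mathcal L,\mathcal Q)$ for the OMQs with ontology language $\mathcal L$ and query language $\mathcal Q$. For atomic queries (AQs), FO-rewritability in (EL, AQ) is ExpTime-complete [4], and there is a complete procedure that performs well [8]. Hansen and Lutz [7] studied how to reuse such procedures for conjunctive queries (CQs), and obtained two results.

- For *tree-quantified* CQs, there is a polynomial time reduction to (EL, AQ). It transfers rewritings of a prescribed syntactic form.
- For *rooted* CQs, there is a reduction to exponentially many problems of exponential size. These must be processed by a modified backwards chaining algorithm.

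They left open how to obtain a reduction for all CQs, and in particular a polynomial one. They also proposed unions of CQs (UCQs) and role hierarchies (ELH) as further targets. Our main result covers all of these.

**Theorem 1.** *Given an OMQ $Q$ from (ELH, UCQ) with any finite ABox signature, one can construct in polynomial time an OMQ $Q'$ from (EL, AQ) such that:*

1. *$Q$ is FO-rewritable iff $Q'$ is.*
2. *From $Q$ and any FO-rewriting $\varphi$ of one of the two OMQs, one can compute in polynomial time an FO-rewriting of the other, of size at most $\mathrm{poly}(|Q|)\cdot|\varphi|$.*
3. *From $Q$ and any UCQ-rewriting of $Q'$, one can compute in polynomial time a UCQ-rewriting of $Q$.*

The query may be cyclic, disconnected or Boolean, and nothing is assumed about how $\varphi$ was obtained. For CQs, Point 1 alone follows from the ExpTime-completeness results in [2,4], but that argument does not relate the rewritings. The substance is in Point 2. A transfer from $Q'$ to $Q$ could be cheap merely because all rewritings of $Q'$ are huge. The converse transfer excludes this: the shortest FO-rewritings of $Q$ and $Q'$ have the same size, up to a factor polynomial in $|Q|$. For UCQ-rewritings, we claim only the direction in Point 3.

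The proof rests on the number $\mu(Q)$ of assertions that are needed, in the worst case, to support an answer. We show that on ABoxes with at least two individuals, $1+\log\mu(Q)$ determines the size of a shortest rewriting up to a factor polynomial in $|Q|$ (Theorem 2). We then construct $Q'$ so that this quantity is preserved up to such a factor, and treat ABoxes with one individual separately. A by-product is that FO-rewritability in (ELH, UCQ) is PSpace-complete for the full ABox signature (Theorem 3). The longer proofs are in the appendix.

**Related Work.** The closest work is [7]. Almost tree-shaped witnesses and pumping arguments come from [2,4]. The upper bound given for CQs in [2] is ExpTime, while PSpace-completeness for AQs and the full signature is due to [3,4]. Our decomposition of CQs adapts [9,10]. Lutz and Sabellek [10] also track pairs of types in minimal ABoxes, in order to classify data complexity; our marking argument is a quantitative relative of theirs. Encoding bits by individuals to shorten rewritings is known from [3,6], and worst-case sizes of rewritings for OWL 2 QL are studied in [5]. Our bounds instead compare with the shortest rewriting of the individual OMQ. They use Rossman's equi-rank homomorphism preservation theorem [13] and the formula compression of Stockmeyer and Meyer [14].

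## 2 Preliminaries

We use standard notation [1]. An *ELH-TBox* is a finite set of EL concept inclusions and role inclusions $r\sqsubseteq s$. An *ABox* is a finite, nonempty set of assertions $A(a)$ and $r(a,b)$.

An OMQ is a triple $Q=(\mathcal T,\Sigma,q)$, where $\Sigma$ is a finite, nonempty signature that is part of the input, and $q$ is a union of nonempty CQs without equality. The signature is *full* if it contains all symbols of $\mathcal T$ and $q$. For a $\Sigma$-ABox $\mathcal A$, we write $\mathcal A\models Q(\mathbf a)$ if $\mathbf a\subseteq\mathrm{Ind}(\mathcal A)$ and $\mathcal A,\mathcal T\models q(\mathbf a)$. Answers are preserved under ABox homomorphisms, and UCQ entailment in ELH is in NP [11].

An *FO-rewriting* of $Q$ is a formula, with equality and without constants, that returns the answers to $Q$ on every $\Sigma$-ABox $\mathcal A$ when evaluated with domain $\mathrm{Ind}(\mathcal A)$. Sizes count symbols, and logarithms are binary.

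We assume the usual normal form, with concept inclusions
$$\top\sqsubseteq A,\qquad A_1\sqcap A_2\sqsubseteq B,\qquad \exists r.A\sqsubseteq B,\qquad A\sqsubseteq\exists r.B.$$
It is obtained in polynomial time by introducing names outside $\Sigma$ that are made equivalent to subconcepts. Throughout, $n\ge2$ is the size of the normalized OMQ.

The concept assertions entailed by $\mathcal A$ and $\mathcal T$ are generated from $\mathcal A$ by two rules:

- **(R1)** from $A_1(b),\dots,A_j(b)$, $j\geq0$, infer $B(b)$ if $\mathcal T\models A_1\sqcap\dots\sqcap A_j\sqsubseteq B$;
- **(R2)** from $r(b,c)\in\mathcal A$ and $A(c)$, infer $B(b)$ if $\mathcal T\models\exists r.A\sqsubseteq B$.

The standard *universal model* starts from this completion. For each $A\sqsubseteq\exists r.B$, it recursively gives every element satisfying $A$ a fresh $r$-child, labeled with the names that subsume $B$. All edges are closed under the role inclusions. This model satisfies exactly the entailed CQs, which has the following consequence.

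> $(*)$ If $\mathcal A\models Q(\mathbf a)$, then there is an ABox $\mathcal K\subseteq\mathcal A$ with $|\mathcal K|\le2n$ and $\mathbf a\subseteq\mathrm{Ind}(\mathcal K)$ such that $q(\mathbf a)$ follows from $\mathcal T$, $\mathcal K$, and the concept assertions about $\mathrm{Ind}(\mathcal K)$ that are entailed by $\mathcal A$ and $\mathcal T$.

Indeed, fix a match in the universal model. Keep one assertion for each role atom matched in the ABox. For each variable, also keep an assertion that mentions the individual at or below which the variable is matched.

**Definition 1 (Support bound).** $\mu(Q)$ is the least $m\ge1$ such that $\mathcal A\models Q(\mathbf a)$ always implies $\mathcal B\models Q(\mathbf a)$ for some ABox $\mathcal B\subseteq\mathcal A$ with $|\mathcal B|\le m$. If there is no such $m$, then $\mu(Q)=\infty$.

## 3 Witnesses and Summaries

Fix $Q=(\mathcal T,\Sigma,q)$. We describe forests by EL-concepts over $\Sigma$ that may additionally use the universal role $u$. Such a concept $C$ and an individual $b$ give a set of assertions $C[b]$:
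$$\top[b]=\emptyset,\qquad A[b]=\{A(b)\},\qquad (C\sqcap D)[b]=C[b]\cup D[b],$$
$$(\exists r.C)[b]=\{r(b,c)\}\cup C[c],\qquad(\exists u.C)[b]=C[c]\qquad(c\text{ fresh}).$$
The letter $r$ never denotes $u$.

A *term* is a concept built from *leaves* $A$ and $\exists r.\top$ using $\exists r$, $\exists u$ and binary $\sqcap$. We view terms as syntax trees. The *height* is the largest number of nodes on a branch. Leaves and inner $\exists r$-nodes are *assertion nodes*. For such a node $v$, the concept $C-v$ is obtained by replacing the leaf with $\top$, or $\exists r$ with $\exists u$. This withdraws the assertion contributed by $v$ and keeps everything below it.

**Definition 2 (Witness).** Let $W=(\mathcal K,\mathbf a,(C_b)_{b\in\mathrm{Ind}(\mathcal K)})$, where the *core* $\mathcal K$ is a $\Sigma$-ABox with at most $2n$ assertions, $\mathbf a\subseteq\mathrm{Ind}(\mathcal K)\subseteq\{1,\dots,4n\}$, and each $C_b$ is a term or $\top$. Put $\mathcal A_W=\mathcal K\cup\bigcup_bC_b[b]$. Then $W$ is a *witness* if $\mathcal A_W\models Q(\mathbf a)$. An assertion node $v$ of a witness is *critical* if $\mathcal A_{W-v}\not\models Q(\mathbf a)$.

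A witness *covers* an answer $\mathbf a'$ on $\mathcal A$ if some homomorphism $\mathcal A_W\to\mathcal A$ takes $\mathbf a$ to $\mathbf a'$. Distinct critical nodes contribute distinct assertions, each of them indispensable. Hence

> $(**)$ a witness has at most $\mu(Q)$ critical nodes.

We next compress concepts to polynomially many bits. For a variable $y$ of a CQ $p$, let $V_y$ be the set of endpoints of walks from $y$ whose running total is never negative. Here, following a role atom forwards counts $+1$ and following it backwards counts $-1$.

A *part* of $p$ is a set $V$ of quantified variables that is either some $V_y$ or a connected component of $p$. The CQ $p_V(x_0)$ consists of the atoms that contain a variable from $V$, with all other variables replaced by the answer variable $x_0$. Possibly, $x_0$ does not occur in it.

Let $F$ contain $A(x_0)$ for each concept name $A$ of $Q$, and $p_V$ for each part $V$ of a disjunct $p$ of $q$. Then $\ell:=|F|\le3n$. The *summary* of a concept $C$ is
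$$\tau(C)=\{p\in F\mid C[b],\mathcal T\models p(b)\}.$$
For $\sigma\subseteq F$, let $\sigma[b]$ be the union of the queries in $\sigma$, read as assertions, with $b$ for $x_0$ and separate fresh individuals for the quantified variables.

**Lemma 1.** *Let $\mathcal B$ be a finite set of assertions, $p\in F\cup\{q\}$, and $\mathbf a$ a tuple without fresh individuals. Then $\mathcal B\cup C[b],\mathcal T\models p(\mathbf a)$ iff $\mathcal B\cup\tau(C)[b],\mathcal T\models p(\mathbf a)$.*

For $\sigma,\sigma'\subseteq F$, define $\sigma\sqcap\sigma'$, $\exists r.\sigma$ and $\exists u.\sigma$ as the sets of queries from $F$ that are entailed at $b$ by $\mathcal T$ together with, respectively,
$$\sigma[b]\cup\sigma'[b],\qquad\{r(b,c)\}\cup\sigma[c],\qquad\sigma[c].$$
Let $\mathrm{Acc}(\mathcal K,\mathbf a,(\sigma_b))$ state that $\mathcal K\cup\bigcup_b\sigma_b[b],\mathcal T\models q(\mathbf a)$. By Lemma 1, $\tau$ commutes with the three constructors, and $W$ is a witness iff $\mathrm{Acc}$ holds for its summaries. All these operations are computable in polynomial space.

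**Definition 3 (Pumpable, reduced).** A witness is *pumpable* if it has a critical node $v$ strictly inside a subterm $E_1=\exists r_1.D_1$, itself strictly inside a subterm $E_2=\exists r_2.D_2$, such that
$$\tau(E_1)=\tau(E_2),\qquad\tau(E_1-v)=\tau(E_2-v),\qquad\tau(\exists u.D_2)=\tau(\exists u.(D_2-v)).$$
A witness is *reduced* if all its assertion nodes are critical and its terms have height at most $H:=(\ell+2)^2(4^\ell+3)$.

*Example 1.* Let $\mathcal T=\{\exists r.A\sqsubseteq A\}$ and $\Sigma=\{A,r\}$. Attach $\exists r.\exists r.A$ to the core $\{r(1,1)\}$. For $q=A(x)$, this witness is pumpable, with $v$ the leaf. For $q=\exists y\,A(y)$, the leaf is still critical, but the third equation fails. Indeed, the second OMQ has support bound 1.

**Lemma 2.**

1. *If $Q$ has a pumpable witness, then $\mu(Q)=\infty$.*
2. *Otherwise, every answer to $Q$ is covered by a reduced witness.*

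Every witness $W$ can be read as a CQ $q_W$, with equalities for repeated entries of $\mathbf a$. This CQ returns only answers to $Q$. In the second case of the lemma, the finitely many $q_W$ with $W$ reduced therefore form a UCQ-rewriting.

## 4 Short Rewritings

The support bound controls the size of rewritings from both sides.

**Theorem 2.** *Let $Q$ be from (ELH, UCQ).*

1. *If $Q$ has an FO-rewriting of quantifier rank $k$, then $\mu(Q)\le(n+2)^{k+n+6}$.*
2. *Given $Q$ and $k$ with $\mu(Q)\le2^k$, one can compute in time $\mathrm{poly}(n,k)$ a formula of size $\mathrm{poly}(n)\cdot(k+1)$ that agrees with $Q$ on all $\Sigma$-ABoxes with at least two individuals.*

For Point 1, Rossman's theorem provides ABoxes of small tree-depth, in which derivations can reach only few individuals. For Point 2, the formula searches for a reduced witness by recursion on its number of leaves, storing only summaries. Point 1 and Lemma 2 together give a characterization.

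**Corollary 1.** *$Q$ is FO-rewritable iff $\mu(Q)<\infty$ iff $Q$ has no pumpable witness.*

If $\Sigma$ is full, every summary is realized by a small concept. One can then search for a pumpable witness along a single branch, which yields the following.

**Theorem 3.** *FO-rewritability in (ELH, UCQ) with full ABox signature is PSpace-complete.*

## 5 From UCQs to AQs

The ABoxes for $Q'$ will describe witnesses for $Q$. Ideally, $Q'$ would accept only reduced witnesses. But checking that every leaf is critical can require exponentially many summaries $\tau(D-v)$ at a single node. We show that two suffice to certify that *enough* leaves are critical.

For a set $M$ of leaves, define $\mathrm{rk}_M$ on subterms as follows.

- A leaf has value 1 if it is in $M$, and 0 otherwise.
- A unary node has the value of its child.
- A binary node has value $i+1$ if both children have the same value $i>0$. Otherwise it has the maximum of their values.

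When $M$ contains all leaves, we write $\mathrm{rk}$; this is the Strahler number. Both functions are 0 on $\top$.

**Definition 4 (Admissible).** A witness $W$ together with a set $M$ of critical leaves is *admissible* if

1. all its terms have height at most $H$;
2. for each subterm $D$, the set $S(D)=\{\tau(D-v)\mid v\in M\text{ a leaf of }D\}$ has at most two elements;
3. $\max_b\mathrm{rk}(C_b)\le\lambda\cdot\max_b\mathrm{rk}_M(C_b)$, where $\lambda=\ell+\lceil\log(H+1)\rceil$.

**Lemma 3.** *Every reduced witness is admissible for some $M$. If $\mu(Q)<\infty$, then the terms of an admissible witness have at most $4n(H+1)^{\lambda(1+\log\mu(Q))}$ nodes in total.*

Admissibility and pumpability can be checked node by node. To express this, let a *grammar of width $w$* be a set of rules $s_0\to s_1\cdots s_j$, with $0\le j\le w$, over the states $\{0,1\}^w$. Its *derivation trees* are finite and use rules with $j=0$ at the leaves. It is *acyclic* if the graph with the edges $(s_0,s_i)$, $1\le i\le j$, is acyclic.

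**Lemma 4.** *From $Q$, one can compute in polynomial time a Boolean circuit that recognizes the rules of an acyclic grammar of polynomial width $w$, and two distinct states $s_{\rm fin}$ and $s_\infty$, such that:*

1. *$s_\infty$ has a derivation tree iff $Q$ has a pumpable witness.*
2. *The derivation trees $t$ of $s_{\rm fin}$ correspond bijectively to the admissible pairs $(W,M)$, and $W$ can be read off $t$ in polynomial time. If the terms of $W$ have $m$ nodes, then $m\le|t|\le2^{\mathrm{poly}(n)}(m+1)$.*

One further ingredient handles the ABoxes excluded in Theorem 2. A $\Sigma$-ABox with a single individual $a$ amounts to a nonempty subset of $\Sigma$. Let $f_Q:2^\Sigma\to\{0,1\}$ say whether $(a,\dots,a)$ is an answer, and put $f_Q(\emptyset)=0$.

**Lemma 5.** *A circuit for $f_Q$ can be computed from $Q$ in polynomial time.*

We now construct $Q'=(\mathcal T',\Sigma',N(x))$. Encode a rule $s_0\to s_1\cdots s_j$ by $L=w(w+2)$ bits:

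- for $0\le i\le w$ and $1\le p\le w$, bit $(i,p)$ is the $p$-th bit of $s_i$, and is 0 if $i>j$;
- for $1\le i\le w$, bit $i$ is 1 iff $i\le j$.

The signature $\Sigma'$ consists of concept names $B_\beta^0,B_\beta^1$ for each bit $\beta$, concept names $P_\alpha^0,P_\alpha^1$ for each $\alpha\in\Sigma$, the concept names $Z_0,Z_1,\mathsf{Far}$, and role names $r_1,\dots,r_w,d,e$.

Circuits are simulated in the usual way, with two concept names per gate and inclusions for the truth tables. A further name is derived when the output gate has its 1-name and every input has at least one of its two names. We include in $\mathcal T'$ two such simulations:

- the circuit from Lemma 4 on the inputs $B^c_\beta$, with further name $\mathsf{Rule}$;
- the circuit from Lemma 5 on the inputs $P^c_\alpha$, with further name $\mathsf{One}$.

Let $S_{\rm fin}$ and $S_\infty$ be the conjunctions of names $B^c_{0,p}$ that spell $s_{\rm fin}$ and $s_\infty$. The remaining inclusions are the following, for all $\beta$, $1\le i,p\le w$ and $c\in\{0,1\}$:

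$$\mathsf{Rule}\sqcap B^0_\beta\sqcap B^1_\beta\sqsubseteq\mathsf{Err},\qquad \mathsf{Rule}\sqcap B_i^1\sqcap B^c_{i,p}\sqcap\exists r_i.B^{1-c}_{0,p}\sqsubseteq\mathsf{Err}\tag{1}$$
$$\mathsf{Rule}\sqcap B^1_i\sqcap\exists r_i.\mathsf{Err}\sqsubseteq\mathsf{Err}\tag{2}$$
$$B_i^0\sqsubseteq\mathsf{Ok}_i,\qquad\exists r_i.\mathsf{Ok}\sqsubseteq\mathsf{Ok}_i,\qquad\mathsf{Rule}\sqcap\mathsf{Ok}_1\sqcap\dots\sqcap\mathsf{Ok}_w\sqsubseteq\mathsf{Ok}\tag{3}$$
$$\mathsf{Err}\sqsubseteq G,\qquad S_{\rm fin}\sqcap\mathsf{Ok}\sqsubseteq G,\qquad S_\infty\sqcap\mathsf{Ok}\sqcap\mathsf{Far}\sqsubseteq G,\qquad\exists e.\mathsf{Far}\sqsubseteq\mathsf{Far}\tag{4}$$
$$Z_0\sqcap\exists d.(Z_1\sqcap G)\sqsubseteq N\tag{5}$$
$$Z_0\sqcap Z_1\sqsubseteq N,\qquad P^0_\alpha\sqcap P^1_\alpha\sqsubseteq N\ \ (\alpha\in\Sigma),\qquad\mathsf{One}\sqsubseteq N\tag{6}$$

Line (3) recognizes derivation trees. EL cannot forbid malformed encodings, so they are accepted through (1) and (2), a device familiar from hardness proofs in this area. Acyclicity ensures that they have small supports. Line (6) fixes the behavior on ABoxes with one individual.

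**Proposition 1.** *If $Q$ is not FO-rewritable, then $\mu(Q')=\infty$. Otherwise,*
$$\mu(Q)\le\mu(Q')+2n\qquad\text{and}\qquad\log\mu(Q')\le\mathrm{poly}(n)\cdot(1+\log\mu(Q)).$$

*Proof of Theorem 1.* Point 1 follows from Proposition 1 and Corollary 1. Point 3 is proved in Appendix C.

For Point 2, let $\varphi$ be a rewriting of one of the two OMQs, and call the other one the target. By Theorem 2(1) and Proposition 1, we can compute a number $k\le\mathrm{poly}(n)\cdot|\varphi|$ such that the target has support bound at most $2^k$. Theorem 2(2) gives a formula $\psi$ of size $\mathrm{poly}(n)\cdot|\varphi|$ that agrees with the target whenever there are at least two individuals.

On a single individual, the premise of (5) implies $Z_0\sqcap Z_1$. Hence
$$f_{Q'}=(Z_0\wedge Z_1)\ \vee\ \bigvee_\alpha(P^0_\alpha\wedge P^1_\alpha)\ \vee\ \Big(\bigwedge_\alpha(P^0_\alpha\vee P^1_\alpha)\wedge f_Q\big((P^1_\alpha)_{\alpha}\big)\Big).$$
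Conversely, $f_Q$ arises from $f_{Q'}$ by setting $P^1_\alpha:=\alpha$, $P^0_\alpha:=\neg\alpha$, and all other variables to false.

Now delete the quantifiers of $\varphi$, replace equalities by true, read the other atoms as propositional variables, and conjoin the disjunction of all symbols of its signature. The result is a propositional formula for one of $f_Q$ and $f_{Q'}$. The two identities turn it into a formula $\chi$ for the function of the target. Let $\chi(y)$ be obtained by writing $A(y)$ for $A$ and $r(y,y)$ for $r$. The required rewriting is
$$\big((\exists y\exists y'\,y\ne y')\wedge\psi\big)\ \vee\ \exists y\big((\forall y'\,y'=y)\wedge\chi(y)\big).\qquad\square$$

## 6 Conclusion

Computing FO-rewritings in (ELH, UCQ) reduces in polynomial time to computing them in (EL, AQ), and the size of shortest rewritings is preserved up to a factor polynomial in the OMQ. No such reduction exists in the presence of inverse roles, since FO-rewritability in (ELI, CQ) is 2ExpTime-hard [2]. Range restrictions are not covered by our proof.

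Our construction encodes polynomial space computations, and we make no claim about its performance in practice. For tree-quantified CQs, the reduction in [7] remains much simpler. We leave open whether UCQ-rewritings, too, can be transferred polynomially in both directions.

# Appendix

## A Proofs for Section 3

We need three properties of parts.

**(P1)** *Parts are connected and closed under successors, and any two are disjoint or nested.*

The first two claims are immediate. Concatenating walks shows that $z\in V_y$ implies $V_z\subseteq V_y$. Suppose that $z$ is reached from $y$ with total $i$ and from $y'$ with total $i'\ge i$. The second walk, followed by the reverse of the first, never has a negative total. Thus $y\in V_{y'}$ and $V_y\subseteq V_{y'}$. Finally, a connected component contains every part that it meets.

**(P2)** *If $p\in F$ and $V$ is a part of $p$, then $p_V\in F$.*

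Let $p=p'_U$, with $p'$ a disjunct of $q$. For $z\in U$, the walks defining $V_z$ in $p'$ stay inside $U$, so they are the same in $p$ and in $p'$. A component of $p$ without $x_0$ can only be $U$. Hence $V$ is a part of $p'$ and $p_V=p'_V$.

**(P3)** *Let $\Delta$ be a successor-closed subset of an interpretation that induces a directed forest. Assume that all edges entering $\Delta$ lead from one element $b$ to roots of this forest. Let $h$ be a match of a CQ $p$ that maps no answer variable into $\Delta$. Then every connected component $V$ of $p$ restricted to $h^{-1}(\Delta)$ is a part of $p$, and all outside neighbors of $V$ are mapped to $b$.*

If $V$ has no outside neighbor, it is a component of $p$. Any atom connecting $V$ to the outside has the form $r(x,y)$, with $y\in V$, $h(x)=b$ and $h(y)$ a root. Along a walk from $y$, the running total equals the depth of the image below $h(y)$, until the total becomes negative. At that step the image is $b$. Thus $V=V_y$.

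**Proof of Lemma 1.** The "if" direction holds because $C[b]$ and $\mathcal T$ entail all queries of $\tau(C)$ at $b$.

Conversely, let $\mathcal J$ be a model of $\mathcal T$ and $\mathcal B\cup\tau(C)[b]$. Let $\mathcal U$ be the universal model of $\mathcal T$ and $C[b]$, including $b$ as an element. It is a directed forest in which $b$ is a root. Form $\mathcal J'$ by gluing $\mathcal J$ and $\mathcal U$ at $b$, keeping them otherwise disjoint.

Every concept name true at $b$ in $\mathcal U$ is recorded in $\tau(C)$. So $b$ gains no concept name, and $\mathcal J$ is an induced substructure of $\mathcal J'$. Inspection of the normal form shows that $\mathcal J'$ is a model of $\mathcal T$. It also satisfies $\mathcal B\cup C[b]$. Thus it has a match $h$ of $p(\mathbf a)$, where we pass to a disjunct if $p=q$.

Apply (P3) with $\Delta$ the elements of $\mathcal U$ other than $b$. For each resulting component $V$, we have $\mathcal U\models p_V(b)$. Also $p_V\in F$, by definition or by (P2). Hence $p_V\in\tau(C)$, and so $\mathcal J\models p_V(b)$. Redefine $h$ on each $V$ by such a match. No atom meets two components, so the result is a match of $p(\mathbf a)$ in $\mathcal J$. $\square$

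**Proof of Lemma 2.** *Point 1.* Write $E_2=P[E_1]$ for a context $P$, whose top node is $\exists r_2$. Obtain $W_j$ by replacing $E_2$ with $P^j[E_1]$. By the first two equations of Definition 3, for all $i$,
$$\tau(P^i[E_1])=\tau(E_1)\qquad\text{and}\qquad\tau(P^i[E_1]-v)=\tau(E_1-v).$$
So $W_j$ is a witness in which $v$ is critical.

Let $v'$ be the top node of any copy of $P$, with argument $D$. Then $\tau(D)=\tau(D_2)$ and $\tau(D-v)=\tau(D_2-v)$. The third equation gives $\tau(\exists u.D)=\tau(\exists u.(D-v))$. Thus $W_j-v'$ yields the answer iff $W_j-v'-v$ does. The latter does not, since its ABox is contained in that of $W_j-v$. So $W_j$ has at least $j$ critical nodes, and $(**)$ gives $\mu(Q)=\infty$.

*Point 2.* Consider an answer on $\mathcal A$. By induction on (R1) and (R2), each entailed assertion $A(b)$ follows under $\mathcal T$ from an EL-concept over $\Sigma$ that holds at $b$ in $\mathcal A$. Attaching conjunctions of these concepts to the core from $(*)$ gives a covering witness. Here and below, superfluous occurrences of $\top$ are removed by simplifying $C\sqcap\top$ and $\top\sqcap C$ to $C$, and $\exists u.\top$ to $\top$.

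Choose a covering witness with the fewest assertion nodes and, subject to this, the fewest nodes. All its assertion nodes are critical. It remains to bound the length of a branch.

Put $g(D)=\tau(\exists u.D)$. If $D'$ is a subconcept of $D$, then $g(D')\subseteq g(D)$. So $g$ takes at most $\ell+1$ values along a branch. We bound each kind of node.

- *There are at most $\ell+1$ nodes $\exists u$.* Otherwise, two have the same summary. Replacing the upper subterm by the lower one gives a smaller covering witness.
- *There are at most $\ell+1$ consecutive nodes $\sqcap$.* Their summaries form a chain under inclusion, so the same replacement applies.
- *There are at most $(\ell+1)(4^\ell+1)$ inner nodes $\exists r$.* Otherwise, $4^\ell+2$ of them have arguments with the same $g$-value. Let $v$ be the lowest of these, with argument $D_0$. Two of the others, $E_1$ inside $E_2=\exists r_2.D_2$, have the same pair $(\tau(E_i),\tau(E_i-v))$. Moreover,
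$$g(D_0)\subseteq g(D_2-v)\subseteq g(D_2)=g(D_0).$$
So the witness is pumpable, contrary to the assumption.

Including its leaf, the branch has at most $(\ell+1)(4^\ell+3)$ nodes other than $\sqcap$. It therefore has at most $H$ nodes. $\square$

## B Proofs for Section 4

**Proof of Theorem 2(1).** We use the following result [13].

> An FO sentence of quantifier rank $m$ over a finite relational signature that is preserved under homomorphisms on finite structures is equivalent, on finite structures, to an existential positive sentence of quantifier rank at most $m$.

Every finite model of such a sentence then receives a homomorphism from a finite model of tree-depth at most $m$ [12]. Recall that the empty graph has tree-depth 0. A graph has tree-depth at most $m>0$ if one vertex can be deleted from each component so that the rest has tree-depth at most $m-1$.

Let $\varphi(\mathbf x)$ be the rewriting, and let $\mathrm{ad}(z)$ say that $z$ occurs in a $\Sigma$-fact. Using fresh unary symbols $X_i$, form the sentence
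$$\exists z\,\mathrm{ad}(z)\ \wedge\ \exists\mathbf x\Big(\bigwedge_i\big(X_i(x_i)\wedge\mathrm{ad}(x_i)\big)\wedge\varphi^{\mathrm{ad}}(\mathbf x)\Big),$$
where $\varphi^{\rm ad}$ is $\varphi$ relativized to $\mathrm{ad}$. It says that the $\Sigma$-facts form an ABox with an answer in the product of the $X_i$. It is thus preserved under homomorphisms, and its rank is at most $m=k+n+2$.

Let $\mathcal A\models Q(\mathbf a)$, and apply the above to $\mathcal A$ extended by the facts $X_i(a_i)$. We obtain a $\Sigma$-ABox $\mathcal A'\models Q(\mathbf a')$ of tree-depth at most $m$, with a homomorphism to $\mathcal A$ that takes $\mathbf a'$ to $\mathbf a$. It suffices to find a small supporting subset of $\mathcal A'$, since its image supports $\mathbf a$.

For each concept assertion entailed by $\mathcal A'$ and $\mathcal T$, fix the step that first derives it. This step uses at most one assertion of $\mathcal A'$ directly: the concept assertion itself, or the role assertion in (R2). The role assertions used form a digraph of outdegree at most $n$.

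Take $\mathcal K\subseteq\mathcal A'$ from $(*)$, and let $I$ be the set of vertices reachable from $\mathrm{Ind}(\mathcal K)$ in this digraph. Then $\mathcal K$, together with the assertions used at individuals in $I$, supports $\mathbf a'$. This set has at most $2n+n|I|$ elements.

*Claim.* In a digraph of outdegree at most $n$ and tree-depth at most $m$, at most $|R|(n+2)^m$ vertices are reachable from a set $R$.

We use induction on $m$, the case $m=0$ being trivial. We may assume that the graph is connected and $R\neq\emptyset$. Delete a vertex $v$ so that the tree-depth is at most $m-1$. Every other reachable vertex is still reachable from the remaining elements of $R$ and the successors of $v$. The count is thus at most
$$1+(|R|+n)(n+2)^{m-1}\le|R|(n+2)^m,$$
which proves the claim.

Consequently, $\mu(Q)\le2n+4n^2(n+2)^m\le(n+2)^{m+4}$. $\square$

**Proof of Theorem 2(2).** Existentially quantify a variable $o$, and let any other variable $z$ represent the bit "$z=o$". With at least two individuals, FO quantifiers then simulate Boolean quantifiers. By [14], every polynomial space condition on polynomially many bits is expressed by a quantified Boolean formula that is constructible in polynomial time. We may therefore use summaries, their operations, and $\mathrm{Acc}$ in formulas at polynomial cost.

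We construct formulas $\theta_i(x,\sigma)$ with two properties:

- **(a)** if $\theta_i(b,\sigma)$ holds, then some term with summary $\sigma$ holds at $b$;
- **(b)** if a term $C$ of height at most $H$ with fewer than $2^i$ leaves holds at $b$, then $\theta_i(b,\tau(C))$ holds.

Here terms are evaluated in the ABox itself, with $u$ the universal relation. Let $\theta_0$ be false. Let $\mathrm{leaf}(x,\sigma)$ say that some leaf term with summary $\sigma$ holds at $x$. Define $\mathrm{step}_i(x,\sigma;y,\sigma')$ as
$$\sigma=\exists u.\sigma'\ \vee\ \bigvee_{r\in\Sigma}\big(r(x,y)\wedge\sigma=\exists r.\sigma'\big)\ \vee\ \Big(x=y\wedge\exists\sigma''\big(\theta_i(x,\sigma'')\wedge\sigma=\sigma'\sqcap\sigma''\big)\Big).$$
Write $\mathbf c$, $\mathbf d$, $\mathbf m$ for tuples of the form $(x,\sigma)$, and put
$$R_0(\mathbf c,\mathbf c')=\big(\mathbf c=\mathbf c'\vee\mathrm{step}_i(\mathbf c;\mathbf c')\big),$$
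$$R_{j+1}(\mathbf c,\mathbf c')=\exists\mathbf m\,\forall\mathbf d\,\forall\mathbf d'\big((\mathbf d\mathbf d'=\mathbf c\mathbf m\vee\mathbf d\mathbf d'=\mathbf m\mathbf c')\to R_j(\mathbf d,\mathbf d')\big),$$
$$\theta_{i+1}(\mathbf c)=\exists\mathbf c'\big(R_{\lceil\log H\rceil}(\mathbf c,\mathbf c')\wedge\mathrm{leaf}(\mathbf c')\big).$$
The formula $R_j$ expresses reachability in at most $2^j$ steps.

Property (a) follows by assembling a term along the steps. For (b), descend from the root of $C$ to a leaf, always choosing a child with the most leaves. This takes fewer than $H$ steps. Each side term has at most half the leaves of $C$, so the induction hypothesis applies to it.

The formula $\theta_{i+1}$ contains $\theta_i$ only once, and $\log H=O(n)$. Hence $|\theta_{k+1}|\le\mathrm{poly}(n)\cdot(k+1)$.

The final formula existentially quantifies individuals $z_1,\dots,z_{4n}$, and bits that describe a core $\mathcal K$, a tuple $\mathbf a\subseteq\mathrm{Ind}(\mathcal K)$ and summaries $\sigma_b$. It states that

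- $b\mapsto z_b$ is a homomorphism from $\mathcal K$ that takes $\mathbf a$ to $\mathbf x$;
- for each $b$, either $\sigma_b=\tau(\top)$ or $\theta_{k+1}(z_b,\sigma_b)$ holds;
- $\mathrm{Acc}(\mathcal K,\mathbf a,(\sigma_b))$ holds.

By (a), every tuple satisfying this formula is covered by a witness, and so is an answer. Conversely, since $\mu(Q)\le2^k$, Lemma 2 covers every answer by a reduced witness. By $(**)$ that witness has at most $2^k$ leaves, so (b) applies. $\square$

**Proof of Theorem 3.** Hardness holds already for (EL, AQ) [3,4]. For the upper bound, we first show that every summary $\tau(C)$ is the summary of a concept over $\Sigma$ of polynomial size.

For each $p\in\tau(C)$, fix a match in the universal model $\mathcal U$ of $C[b]$ and $\mathcal T$. Its image is a tree with at most $n+1$ nodes, rooted at $b$ if $x_0$ occurs in $p$. Write this tree as a concept, as follows.

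- Name each edge by the role that generated it.
- Label each node with the names that $p$ requires there.
- Replace names introduced by normalization with their definitions.
- Prefix $\exists u$ if $x_0$ does not occur in $p$.

Let $C'$ be the conjunction of these concepts. It is over $\Sigma$ because $\Sigma$ is full. It holds at $b$ in $\mathcal U$ and entails all of $\tau(C)$. Thus $\tau(C')=\tau(C)$.

In a pumpable witness, we may therefore replace all subterms hanging off the path from $v$ to the core, and all other terms $C_b$, by concepts of polynomial size. Guess the path bottom-up, guessing each of these concepts when it is needed. It suffices to store the current summary with and without $v$, the corresponding pair at $E_1$, and which of $E_1,E_2$ have been passed. At $E_2$, check the three equations. At the core, use $\mathrm{Acc}$ to check that we have a witness and that $v$ is critical.

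This takes nondeterministic polynomial space. Corollary 1 and Savitch's theorem finish the proof. $\square$

## C Proofs for Section 5

**Proof of Lemma 3.** We use two bounds.

First, a term with $\mathrm{rk}_M=s\ge1$ has at least $2^{s-1}$ leaves in $M$, by induction.

Second, a term of height at most $H$ with $\mathrm{rk}\le s$ has fewer than $(H+1)^s$ nodes. To see this, descend to a leaf along children of maximal rank. This visits at most $H$ nodes and passes at most $H-1$ side terms, each of rank at most $s-1$. Induction on $s$ gives the bound.

For an admissible pair, the first bound and $(**)$ give $\mathrm{rk}_M(C_b)\le1+\log\mu(Q)$ for all $b$. Condition 3 and the second bound now yield the claimed size.

For the other assertion, we prove the following.

*Claim.* If a term $C$ has height at most $H$ and $Y$ is a set of at least $2^{\lambda j}$ of its leaves, then there is an $M\subseteq Y$ with $\mathrm{rk}_M(C)\ge j+1$, $|S(C)|=1$, and $|S(D)|\le2$ for all subterms $D$.

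For $j=0$, take a single leaf. Let $j>0$ and $m=2^{\lambda(j-1)}$. There are at most $2^\ell$ summaries. So $\tau(C-v)$ is constant on some $Y'\subseteq Y$ with $|Y'|\ge(H+1)m$.

Descend from the root, always choosing a child with the most leaves in $Y'$. If every side term had fewer than $m$ such leaves, we would have $|Y'|\le Hm$. So there is a subterm $D_1\sqcap D_2$ in which both $D_i$ have at least $m$ leaves in $Y'$. Apply the induction hypothesis to both, and let $M$ be the union of the two resulting sets.

Then $\mathrm{rk}_M(C)\ge j+1$. For $D_1\sqcap D_2$ and each subterm $D$ above it, the value $\tau(D-v)$ for $v\in M$ depends only on which $D_i$ contains $v$, because $|S(D_i)|=1$. So at most two values occur. At the root only one occurs, because $M\subseteq Y'$. This proves the claim.

Now let $W$ be reduced and $s=\max_b\mathrm{rk}(C_b)$. If $s=0$, take $M=\emptyset$. Otherwise, some term has at least $2^{s-1}$ leaves, all of them critical. Apply the claim with $j=\lfloor(s-1)/\lambda\rfloor$. Condition 3 holds since $\lambda(j+1)\ge s$. $\square$

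**Proof of Lemma 4.** We first define a grammar whose rules are decidable in polynomial space, given $Q$. Each of the two start states produces a core state, which records $\mathcal K$, $\mathbf a$ and which $C_b$ are $\top$. The core state has one child for each remaining $C_b$. Below it, derivation trees follow the syntax of the terms. The states used for $s_{\rm fin}$ and $s_\infty$ are kept disjoint.

Below $s_{\rm fin}$, the state of a subterm $D$ records

- its top symbol and, for a leaf, whether it is in $M$;
- $\tau(D)$ and $S(D)$, where $|S(D)|\le2$;
- $\mathrm{rk}(D)$, $\mathrm{rk}_M(D)$ and its height, all at most $H$.

The rules check that these values are computed correctly from those of the children. The core rule checks Condition 3 and $\mathrm{Acc}$. It also checks that $\mathrm{Acc}$ fails whenever one $\tau(C_b)$ is replaced by an element of $S(C_b)$. This says exactly that all leaves in $M$ are critical.

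Below $s_\infty$, the state of $D$ records $\tau(D)$. One assertion node $v$ is selected. At $v$ and its ancestors, the state also records $\tau(D-v)$, which of $E_1,E_2$ have been passed, and the pair of summaries at $E_1$. The rule at $E_2$ checks the equations of Definition 3. The core rule checks that $E_2$ has been passed, and that $\mathrm{Acc}$ holds with $v$ and fails without it.

All states have polynomially many bits, and the derivation trees are as required in Points 1 and 2. Two modifications remain.

*Polynomial time rules.* Take a deterministic polynomial space machine that decides the rules. For every tuple $(s_0,\dots,s_j)$ of states within the width bound, use instead the rule $s_0\to s_1\cdots s_j\,c$, where $c$ is the initial configuration on $Q$ and that tuple. Add $c\to c'$ for successive configurations, and $c\to\varepsilon$ for accepting ones. Derivation trees of the start states correspond bijectively to the old ones, and grow by a factor of at most $2^{\mathrm{poly}(n)}$.

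*Acyclicity.* Add to all states a counter that decreases by one in each rule and starts at the number of states. Since $s_{\rm fin}$ has finitely many derivation trees, none of them repeats a state on a branch, so all survive. If $s_\infty$ has a derivation tree, it has one without such repetitions.

The resulting rules are decidable in polynomial time, which gives the circuit. $\square$

**Proof of Lemma 5.** It suffices to decide in polynomial time whether a disjunct $p$ of $q$ has a match in the universal model $\mathcal U$ of an ABox with the single individual $a$. Let $\Delta$ consist of the other elements of $\mathcal U$. Call a part $V$ *detachable* if $p_V(a)$ has a match that maps $V$ into $\Delta$.

Detachability is decidable in polynomial time. Elements of $\Delta$ have unique predecessors, so we can exhaustively identify variables of $p_V$ that have a common successor. If this identifies $x_0$ with a variable of $V$, or if a directed cycle remains, then there is no such match. Otherwise the result is a directed tree, possibly with several roles on an edge. It can be evaluated bottom-up, because the subtree at an element of $\Delta$ depends only on the inclusion that created that element.

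We claim that $p(a,\dots,a)$ holds iff every atom that meets no detachable part is true when its variables are mapped to $a$.

Given a match, (P3) shows that each variable mapped into $\Delta$ lies in a detachable part. This proves "only if". Conversely, by (P1) the maximal detachable parts are disjoint, and no atom meets two of them. Their matches can thus be combined, with all remaining variables mapped to $a$. $\square$

**Proof of Proposition 1.** For a derivation tree $t$, let $\mathcal A_t$ have the nodes of $t$ as individuals. Each node is labeled with the encoding of its rule and has an $r_i$-edge to its $i$-th child. With $\rho$ the root and $a$ fresh, put
$$\mathcal A_t^+=\mathcal A_t\cup\{Z_0(a),d(a,\rho),Z_1(\rho)\}.$$
In $\mathcal A_t$, every node satisfies $\mathsf{Ok}$ and none satisfies $\mathsf{Err}$. We need two facts about an arbitrary $\Sigma'$-ABox $\mathcal A$.

**(i)** *If $\mathsf{Err}(b)$ is entailed, then it is entailed by at most $(2^w+1)(2L+1)$ assertions.*

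Take a shortest path $b=b_0,\dots,b_j$ along which (2) propagates $\mathsf{Err}$ from an application of (1) at $b_j$. All its nodes satisfy $\mathsf{Rule}$, and (1) applies at none of $b_0,\dots,b_{j-1}$. So each of the latter carries exactly one name per bit and encodes a rule. Moreover, if the path leaves it by $r_i$, then the next node carries exactly the $i$-th child state of that rule as its own state. Acyclicity gives $j<2^w$. It suffices to keep the path, its labels, and the successor possibly used in (1).

**(ii)** *If $\mathsf{Ok}(b)$ is entailed and $\mathsf{Err}(b)$ is not, then there are a derivation tree $t$ and a homomorphism $\mathcal A_t\to\mathcal A$ that takes $\rho$ to $b$.*

By (1) and (3), $b$ encodes a unique rule $s_0\to s_1\cdots s_j$ and has an $r_i$-successor satisfying $\mathsf{Ok}$ for each $i\le j$. Choose any such successor. By (2) it does not satisfy $\mathsf{Err}$, and by (1) its state is $s_i$. Continue recursively. This unfolding terminates by acyclicity.

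Suppose first that $Q$ is not FO-rewritable. By Corollary 1 and Lemma 4, $s_\infty$ has a derivation tree $t$. Extend $\mathcal A_t^+$ by an $e$-path of length $j$ from $\rho$ to an individual labeled $\mathsf{Far}$. Then $a$ is an answer. Since $s_\infty\neq s_{\rm fin}$ and $\mathsf{Err}$ holds nowhere, every edge of this path is indispensable. As $j$ is arbitrary, $\mu(Q')=\infty$.

Now suppose that $Q$ is FO-rewritable, so that $s_\infty$ has no derivation tree. An answer to $Q'$ derived by (6) needs at most $2n$ assertions. An answer derived by (5) needs three assertions, plus either the set from (i) or, by (ii), the image of $\mathcal A_t$ for a derivation tree $t$ of $s_{\rm fin}$. We have $|\mathcal A_t|\le(L+1)|t|$. So Lemmas 3 and 4 give
$$\log\mu(Q')\le\mathrm{poly}(n)\cdot(1+\log\mu(Q)).$$

Finally, every answer to $Q$ is covered by a reduced witness $W$. By Lemmas 3 and 4, $W$ is represented by a derivation tree $t$ of $s_{\rm fin}$ with $|\mathcal A_W|\le2n+|t|$. We have $\mathcal A_t^+\models Q'(a)$. Any subset that supports this answer must derive $\mathsf{Ok}$ at every node of $t$, and thus contains a concept assertion about every node. Hence $|t|\le\mu(Q')$. The image of $\mathcal A_W$ supports the given answer to $Q$, so $\mu(Q)\le\mu(Q')+2n$. $\square$

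**Proof of Theorem 1(3).** Given a UCQ-rewriting of $Q'$, eliminate equalities and read each disjunct as a set of assertions $\mathcal B$. Discard those that are not $\Sigma'$-ABoxes.

For each $\mathcal B$ and each individual at which $S_{\rm fin}\sqcap\mathsf{Ok}$ is entailed but $\mathsf{Err}$ is not, run the unfolding from (ii). Abandon it if it exceeds $|\mathrm{Ind}(\mathcal B)|$ nodes. For each completed tree, read off the witness $W$ and output $q_W$. This takes polynomial time, and every CQ that is output returns only answers to $Q$.

Since $Q$ is FO-rewritable, it remains by Lemma 2 to show that $q_W$ is output for every reduced witness $W$. Let $t$ be a derivation tree that represents $W$. Some disjunct $\mathcal B$ has a homomorphism $h$ to $\mathcal A^+_t$ with $h(x)=a$. The answer variable $x$ occurs in $\mathcal B$, since otherwise $\rho$ would be an answer as well. As $\mathcal B$ satisfies the rewriting at $x$, we have $\mathcal B\models Q'(x)$.

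The map $h$ preserves entailed assertions. So $N(x)$ is derived by (5), through an individual $b$ with $h(b)=\rho$ that satisfies $S_{\rm fin}\sqcap\mathsf{Ok}$ but not $\mathsf{Err}$. Any full unfolding $t'$ from $b$ gives homomorphisms
$$\mathcal A_{t'}\to\mathcal B\to\mathcal A_t^+$$
whose composition takes root to root. The labels and the roles $r_i$ force $t'=t$, and force the composition to be the identity. Hence $|t|\le|\mathrm{Ind}(\mathcal B)|$. The unfolding from $b$ is therefore completed, and $q_W$ is output. $\square$
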